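\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\abstr}{\mathrm{abstr}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\vis}{\mathrm{vis}}
\spnewtheorem{convention}[theorem]{Convention}{\bfseries}{\upshape}
\renewenvironment{proof}[1][Proof]{\par\trivlist\item[\hskip\labelsep{\itshape #1.}]\ignorespaces}{\qed\endtrivlist}

\begin{document}

\title{The Cost of Path Abstraction: Lower Bounds, and When State Elimination Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Path Abstraction}
\institute{}
\maketitle

\begin{abstract}
Path abstraction solves a Markov chain or reward model by collapsing the paths through one set of states after another.
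Every sequence of sets is correct; we ask how cheap the best one can be.
We count operations in \emph{abstraction programs}, which build sets of paths by extension, loop closure and pruning.
They can carry out every abstraction sequence, state elimination, value iteration and repeated squaring, but not methods that rely on cancellation.
We define a graph invariant $\Phi$, which is $\Omega(w^3)$ for directed treewidth $w$, and prove that every program that solves a model costs $\Omega(\Phi)$.
For strongly connected models whose transitions into the goal have sufficiently small probability (polynomial bit length suffices), the same cost is needed to find any counterexample of non-negligible probability.
If the transition graph is symmetric, and has bounded degree or excludes a fixed minor, then the bound is tight on every instance: some state elimination order costs $O(\Phi)$.
If either assumption is dropped, path abstraction can beat every elimination order by a factor $\Omega(n^{1/4}/\log n)$ on $n$ states.
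Finally, and independently of any cost model, a sequence that removes all cycles must use a set of $\Omega(w)$ states or pass through a model with $\Omega(w^2)$ transitions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Probabilistic model checking computes quantities such as the probability that a discrete-time Markov chain (DTMC) reaches a goal, or the expected reward that a Markov reward model (MRM) collects on the way.
Both are sums over infinitely many paths.
\emph{Path abstraction}, introduced by \'Abrah\'am et al.~\cite{AJWKB10}, evaluates these sums piece by piece.
It takes a set of states and replaces the paths that cross the set by direct transitions.
Each new transition stands for a known set of original paths.
The intermediate models therefore explain the result, and the computation can stop with a \emph{counterexample} once it has collected enough probability to exceed a threshold.

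Hartmanns and Modderman proved that the sets may be chosen freely: they may overlap, repeat, and ignore the component structure of the model~\cite{HM25}.
They extended this result to MRMs and verified it in Isabelle/HOL~\cite{HM26a,HM26b}.
As they note, the benefit of the method depends on choosing the sequence well.
This leaves open how much a good choice can achieve.
In particular, can it avoid the dense intermediate models and the cubic running time that limit \emph{state elimination}~\cite{Daw04}, which removes the states one by one?

\paragraph{State of the art.}
The results on path abstraction cited above concern correctness.
Much more is known about the cost of state elimination, which is Gaussian elimination with diagonal pivots.
For dense matrices, Gaussian elimination is optimal among methods that operate on entire rows and columns~\cite{KK65}.
For sparse symmetric patterns, Hoffman, Martin and Rose~\cite{HMR73}, George~\cite{Geo73}, and Lipton, Rose and Tarjan~\cite{LRT79} proved lower bounds that hold for all elimination \emph{orders}.
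Agrawal, Klein and Ravi~\cite{AKR93} showed that nested dissection is within a polylogarithmic factor of the best order on graphs of bounded degree.
For undirected treewidth $w$, a DTMC with $n$ states can be solved with $O(nw^2)$ operations~\cite{ACGMP20}.

The sparse lower bounds use the fact that an elimination order must create a large clique and then eliminate it.
This argument is not available for path abstraction, where a state may be processed many times and different predecessors may use different versions of its transitions.
Such freedom is known to save operations in block factorisation~\cite{Geo74} and in automatic differentiation~\cite{Nau04}.
Known lower bounds for regular expressions~\cite{EZ76,GH08} count size without sharing, so they do not apply either.

\paragraph{Our contributions.}
We introduce \emph{abstraction programs}, a model of computation that is more permissive than path abstraction, and a graph invariant~$\Phi$.
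\begin{enumerate}
\item[(i)] On every model, every program that computes the exact result costs $\Omega(\Phi)$ (Thm.~\ref{thm:exact}).
This is $\Omega(w^3)$ for directed treewidth $w$, and $\Omega(n^3)$ for some models with $O(n)$ transitions.
\item[(ii)] On strongly connected models with sufficiently small one-step goal probabilities, counterexamples are no cheaper: a program below this cost captures only a negligible probability (Thm.~\ref{thm:cex}).
\item[(iii)] If the transition graph is symmetric, and has bounded degree or excludes a fixed minor, then some elimination order costs $O(\Phi)$ (Thm.~\ref{thm:upper}).
On each such model, this determines the optimal cost of all programs up to a constant factor.
Both assumptions are needed (Thm.~\ref{thm:gap}).
\item[(iv)] However the individual abstractions are computed, a sequence that removes all cycles uses a set of $\Omega(w)$ states or passes through a model with $\Omega(w^2)$ transitions (Thm.~\ref{thm:fill}).
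\end{enumerate}
The bounds in (i) and (ii) do not cover arbitrary algorithms.
With cancellation, Wiedemann's method solves a system with $O(n)$ non-zero coefficients in about $n^2$ field operations~\cite{Wie86}.

Our lower bounds steer a path through the model in the way a robber evades cops.
This idea is used for star height by Gruber and Holzer~\cite{GH08}.
The new ingredient is a rank for intermediate results that falls by at most one per step, falls only in expensive steps, and has to cross each of many levels many times.
The upper bound applies a marking procedure for protrusion decompositions~\cite{FLMS12,KLP16} at all scales.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:programs} defines abstraction programs.
We state the results in Sec.~\ref{sec:results} and prove them in Sec.~\ref{sec:proofs}.
The calculations for the example are in App.~\ref{app:gap}.

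\section{Preliminaries}
\label{sec:prelim}

\subsection{Markov Models and Paths}

A DTMC $M=(S,s_0,\P)$ has a finite state space $S$, an initial state $s_0$, and transition probabilities $\P(st)$.
As in~\cite{HM25}, we extend $\P$ to words by $\P(x_0\ldots x_\ell)=\prod_{j<\ell}\P(x_jx_{j+1})$.
A \emph{path} is a non-empty word of positive probability.
Its \emph{length} is its number $\ell\ge0$ of transitions, and it is \emph{simple} if no state repeats.
If $x$ ends in the state where $y$ starts, then $x\star y$ is their concatenation with that state written once.
We extend $\star$ to sets.
For a prefix-free set $L$ of paths, $\P(L)=\sum_{x\in L}\P(x)$.

\begin{convention}
\label{conv}
We assume that $S=V\uplus\{g,f\}$ with $s_0\in V$ and $n=|V|\ge2$.
The goal state $g$ and the failure state $f$ have no outgoing transitions.
The outgoing probabilities of each state in $V$ sum to $1$, and each state in $V$ lies on a path from $s_0$ to $g$.
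The usual graph-based preprocessing establishes this form.
\end{convention}
The \emph{transition graph} $\Gamma$ has vertex set $V$ and an edge $uv$ whenever $\P(uv)>0$.
It is \emph{symmetric} if $vu$ is an edge whenever $uv$ is; the two probabilities may differ.
We then regard $\Gamma$ as an undirected graph without loops.

An MRM adds a reward $R(x)$ that is additive along paths.
A set $L$ of paths is then represented by the two numbers $\P(L)$ and $\sum_{x\in L}\P(x)R(x)$.
This changes operation counts by a constant factor, so we speak of DTMCs only.

\subsection{Path Abstraction}

Let $A\subseteq V$.
The \emph{input states} of $A$ are the states of $A$ that equal $s_0$ or have a predecessor outside $A$.
The DTMC $\abstr(A,M)$ keeps the outgoing transitions of all states outside $A$.
An input state $s$ moves to each $t\notin A$ with probability $\P(sA^*t)$, and the other states of $A$ become isolated~\cite{HM25}.

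The map $\red(A)$ replaces every maximal factor over $A$ by its first letter.
Equivalently, it deletes each letter that lies in $A$ and directly follows a letter in $A$.
We also apply this rule to infinite words.
By the definitions, $\red(A)$ sends paths of $M$ from $s_0$ to paths of $\abstr(A,M)$ from $s_0$.

\subsection{Havens and Treewidth}

We use the same letter for a subgraph and its set of vertices.

\begin{definition}
Let $H$ be a strongly connected digraph.
A \emph{haven of order $w$} assigns to each $Y\subseteq H$ with $|Y|<w$ a strongly connected component $\beta(Y)$ of $H-Y$, such that $Y\subseteq Y'$ implies $\beta(Y')\subseteq\beta(Y)$.
Such a set $Y$ \emph{blocks} $B\subseteq H$ if $H-Y$ has no path from $B$ to $\beta(Y)$.
\end{definition}
Every $Y$ blocks itself, and the empty set blocks only the empty set.
If $Y$ blocks $B$, then $B\cap\beta(Y)=\varnothing$, and every $Y'\supseteq Y$ with $|Y'|<w$ blocks $B\cup Y'$.
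We use these facts without comment.
We also need three published results.

\begin{theorem}
\label{thm:known}
\begin{enumerate}
\item[(a)] A connected undirected graph of treewidth at least $k$ has a haven of order $k+1$~\cite{ST93}.
\item[(b)] A digraph of directed treewidth at least $3k$ has a strongly connected component with a haven of order $k$~\cite{JRST01}.
\item[(c)] For an undirected graph $F$ on at most $n$ vertices, a tree decomposition with bags of size at most $\alpha\,(\tw(F)+1)$ can be found in polynomial time, where $\alpha=O(\sqrt{\log n})$.
If $F$ excludes a fixed minor, then $\alpha=O(1)$ is possible~\cite{FHL08}.
\end{enumerate}
\end{theorem}
We allow the algorithm in (c) to be randomised.
Our construction is otherwise deterministic.

\begin{definition}
Let $\nu_k$ be the largest number of vertex-disjoint strongly connected subgraphs of $\Gamma$ that each have a haven of order greater than $k$.
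We set
\[
\Phi(\Gamma)=n+\sum\nolimits_{k=1,2,4,8,\ldots}k^3\,\nu_k .
\]
\end{definition}
Since $\nu_k\le n/k$, we have $\Phi(\Gamma)\le3n^3$.
By Thm.~\ref{thm:known}, $\Phi(\Gamma)=\Omega(w^3)$ if $\Gamma$ has directed treewidth $w$, or is symmetric and has treewidth $w$.

\begin{definition}
\label{def:density}
Let $\Gamma$ be symmetric, and let $\partial F$ denote the set of neighbours of $F$ outside $F$.
We say that $\Gamma$ has \emph{density at most} $\nabla\ge1$ if
\[
\sum\nolimits_{j=1}^m|X\cap\partial F_j|\le\nabla\,(|X|+m)
\]
for all $X\subseteq V$ and all pairwise disjoint connected sets $F_1,\ldots,F_m\subseteq V-X$.
\end{definition}
Graphs of maximum degree $\Delta$ have density at most $\Delta$.
The left-hand side counts the edges of a bipartite minor with $|X|+m$ vertices.
Hence planar graphs have density at most $2$, and graphs that exclude a fixed minor have bounded density~\cite{Mad67}.

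\section{Abstraction Programs}
\label{sec:programs}

In an abstracted model, the transitions out of a state $u$ stand for a prefix-free set of original paths from $u$.
Our model of computation works with such sets directly.
To cover counterexamples, it may also give up some of the paths.

\begin{definition}
A \emph{row} is a triple $(u,L,D)$.
Here $u\in V$ is its \emph{start}, and $L$ and $D$ are disjoint sets of paths from $u$ of positive length, such that $L\cup D$ is prefix-free and $\P(L\cup D)=1$.
The paths in $L$ are \emph{kept}, and those in $D$ are \emph{dropped}.
The \emph{width} of the row is the number of states in which a kept path ends.
The \emph{initial row} of $u$ keeps all transitions out of $u$ and drops nothing.
\end{definition}

\begin{definition}
An \emph{abstraction program} is a sequence of rows $\rho_1,\ldots,\rho_N$.
Row $\rho_i$ has \emph{index} $i$, and the initial rows have index $0$.
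Each $\rho_i$ arises from a row $(u,L,D)$ of smaller index, its \emph{base}, and a non-empty set $K\subseteq L$ by one of three steps.
\begin{description}
\item[Extension.] All paths in $K$ end in one state $v$, the \emph{pivot}.
Given a \emph{pivot row} $\sigma=(v,L',D')$ of index less than $i$, the result is
\[(u,\ (L-K)\cup(K\star L'),\ D\cup(K\star D')).\]
\item[Closure.] All paths in $K$ end in $u$.
With $K^\circledast=\{u\}\cup K\cup(K\star K)\cup\cdots$, the result is $(u,\ K^\circledast\star(L-K),\ K^\circledast\star D)$.
\item[Pruning.] The result is $(u,\ L-K,\ D\cup K)$.
\end{description}
The \emph{width} of an extension is the width of its pivot row.
The \emph{cost} of the program is $N$ plus the sum of the widths of its extensions.
The program \emph{solves} $M$ if one of its rows starts in $s_0$ and keeps all paths from $s_0$ to $g$.
\end{definition}

Each step yields a row.
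Prefix-freeness is clearly preserved, and extension and pruning preserve the total probability.
In a closure, a simple path from $u$ to $g$ is prefix-incomparable with all paths in $K$.
So $\P(K)<1$, and the new total is $(1-\P(K))\sum_j\P(K)^j=1$.

An implementation stores one probability for each state in which kept paths end.
An extension multiplies each stored probability of $\sigma$ by $\P(K)$, which explains its cost.
In other respects the model is generous.
Old rows remain available, $K$ is arbitrary, and neither choosing the steps nor computing $\P(K)$ costs anything.

\begin{example}
\label{ex:programs}
To \emph{eliminate} a state $v$, close all loops in its current row, and use the result to extend all paths ending in $v$ in the rows of the remaining states.
An \emph{elimination order} does this for all states, with $s_0$ last.

To compute $\abstr(A,\cdot)$, treat each $v\in A$ in the same way, but extend the rows of all other states of $A$ and no others.
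This is Gauss--Jordan elimination inside $A$.
It costs $O(|A|^2(|A|+o))$ if $A$ has $o$ successors outside $A$.

Value iteration from below starts by pruning all transitions into $V$.
An update of $u$ extends the initial row of $u$ by the current rows of its successors, which have width at most $2$.
Squaring the transition matrix extends, in each row and for each $v$, the old paths ending in $v$ by the old row of $v$.
A subsystem is evaluated by first pruning the transitions that leave it.
All mixtures of these methods are programs too.
\end{example}

\section{The Cost of Path Abstraction}
\label{sec:results}

We first show that the known bounds for elimination orders cannot simply be carried over to path abstraction.
We then state our lower bounds and the matching upper bound.

\subsection{Motivating Example}

Let $t\ge2$ and $k=t^2$.
Take $k$ disjoint copies of the symmetric $t\times t$ grid, and number the positions of the grid from $1$ to $k$.
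For each position $h$, add a \emph{hub} state that is joined in both directions to position $h$ of every copy.
Call this graph $\Gamma_t$.
It is symmetric and has $O(n)$ edges, but its hubs have high degree.

The graph $\Gamma'_t$ replaces each hub $h$ by a directed path $a_1\ldots a_kb_1\ldots b_k$.
Position $h$ of the $j$-th grid has an edge to $a_j$ and an edge from $b_j$.
This graph is not symmetric, but all its in- and out-degrees are at most $5$.
In both cases $n=\Theta(k^2)$.
The initial state is the first hub, or its state $a_k$, respectively.

\begin{theorem}
\label{thm:gap}
For a DTMC with transition graph $\Gamma_t$ or $\Gamma'_t$, every elimination order costs $\Omega(n^{7/4})$.
A program that abstracts over each grid before removing the hubs solves it at cost $O(n^{3/2}\log n)$.
\end{theorem}
State elimination has to remove $\Omega(t)$ states from most grids at a time when they have $\Omega(k)$ predecessors and $\Omega(k)$ successors.
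Path abstraction leaves the input states of a grid in place until the grid is solved, after which each of them has a single predecessor.
The proof is in App.~\ref{app:gap}.

\subsection{The Lower Bounds}

Our first bound concerns the operator $\abstr$ itself and involves no cost model.

\begin{theorem}
\label{thm:fill}
Let $k\ge1$, and let a strongly connected subgraph of $\Gamma$ have a haven of order greater than $4k$.
Let $M_0=M$ and $M_i=\abstr(A_i,M_{i-1})$ for sets $A_1,\ldots,A_m\subseteq V$ of size at most $k$.
If no cycle is reachable from $s_0$ in $M_m$, then some $M_i$ has more than $k$ reachable states with more than $k$ successors each.
\end{theorem}
The main lower bound concerns the total work.

\begin{theorem}
\label{thm:exact}
Every abstraction program that solves $M$ costs at least $2^{-15}\,\Phi(\Gamma)$.
\end{theorem}
By Example~\ref{ex:programs}, every abstraction sequence that solves $M$ therefore satisfies $\sum_i|A_i|^2(|A_i|+o_i)=\Omega(\Phi(\Gamma))$, where $o_i$ is the number of successors of $A_i$ outside $A_i$ in $M_{i-1}$.
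A chain of $n/w$ cliques of size $w$ has $\Phi=\Omega(nw^2)$, so no program improves on the worst-case bound of~\cite{ACGMP20}.

A counterexample need not contain all paths to the goal.
On models that mix much faster than they terminate, this does not help.

\begin{theorem}
\label{thm:cex}
Let $\Gamma$ be strongly connected.
Suppose that its edges have probability at least $p$, and that $\P(ug)\le\delta$ for all $u\in V$.
In a program of cost less than $2^{-15}\,\Phi(\Gamma)$, the paths to $g$ kept by any row with start $s_0$ have total probability at most $\delta\,(2/p)^{2n^{13}}$.
\end{theorem}

\begin{example}
Consider the random walk on a $3$-regular expander that jumps to $g$ with probability $\delta=2^{-7n^{13}}$ in each step.
This model has $4n$ transitions and polynomial bit length, and it reaches $g$ almost surely.
Its treewidth is $\Omega(n)$.
By Thm.~\ref{thm:cex} with $p=1/4$, a program needs cost $\Omega(n^3)$ even to show that $g$ is reached with probability above $2^{-n^{13}}$.
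We have not optimised the exponent~$13$.
\end{example}

\subsection{Optimality of State Elimination}

\begin{theorem}
\label{thm:upper}
Let $\Gamma$ be symmetric with density at most $\nabla$.
Then some elimination order costs $O(\nabla^2\,\Phi(\Gamma))$.
An order of cost $O(\nabla^2\,\Phi(\Gamma)\log^{3/2}n)$ can be found in polynomial time.
If $\Gamma$ excludes a fixed minor, then an order of cost $O(\Phi(\Gamma))$ can be found in polynomial time.
\end{theorem}
Together with Thm.~\ref{thm:exact}, this gives the following.

\begin{corollary}
Let $\Gamma$ be symmetric, and let it have bounded degree or exclude a fixed minor.
Then the cheapest abstraction program that solves $M$ and the cheapest elimination order both cost $\Theta(\Phi(\Gamma))$.
The constants depend only on the degree bound or the excluded minor.
\end{corollary}

\section{Proving the Bounds}
\label{sec:proofs}

We
\begin{itemize}
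\item[(\ref{sec:fill})] prove that intermediate models become dense (Thm.~\ref{thm:fill}),
\item[(\ref{sec:cost})] derive Thms.~\ref{thm:exact} and~\ref{thm:cex} from a statement about short paths in rows,
\item[(\ref{sec:escape})] prove that statement by the rank argument, and
\item[(\ref{sec:order})] construct the elimination order of Thm.~\ref{thm:upper}.
\end{itemize}

\subsection{Dense Intermediate Models}
\label{sec:fill}

\begin{proof}[Proof of Thm.~\ref{thm:fill}]
Let $H$ be the subgraph and $\beta$ its haven.
Write $\red_i=\red(A_i)\circ\cdots\circ\red(A_1)$.
Call an infinite path \emph{$i$-visible} if its image under $\red_i$ is infinite.
Whether $\red(A)$ deletes a letter depends only on that letter and the one before it.
So if two infinite words have a common suffix, then their images are both finite or have a common infinite suffix.
Hence visibility does not change when a finite prefix of a path is changed.

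Let $W_i$ be the set of states of $H$ that are reachable in $M_i$ and have more than $k$ successors there.
Suppose that $|W_i|\le k$ for all $i$.
We prove by induction on $i$ that
\begin{equation}
\label{eq:visible}
\text{for all $Y\subseteq H$ with $|Y|\le k$, some infinite path in $\beta(Y)$ is $i$-visible.}
\end{equation}
For $i=m$, prepending a path from $s_0$ then gives an infinite path from $s_0$ in $M_m$.
This contradicts the assumption on $M_m$.

For $v\in\beta(Y)$, the set $\beta(Y\cup\{v\})$ is a non-empty subset of $\beta(Y)-\{v\}$.
So $\beta(Y)$ contains a cycle, which proves~\eqref{eq:visible} for $i=0$.

Now assume~\eqref{eq:visible} for some $i<m$.
For a finite path $x$ from $s_0$, let $s(x)$ be the last letter of $\red_i(x)$, and let $T(x)$ be the set of its successors in $M_i$ that lie in $H$.
Continuing $x$ by a state $v\in H$ either leaves $\red_i(x)$ unchanged or appends $v$ to it.
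The latter requires $v\in T(x)$.
We claim:
\begin{equation}
\label{eq:outside}
\text{if $s(x)\in H-W_i$, then $x$ does not end in $\beta(T(x))$.}
\end{equation}
Indeed, $|T(x)|\le k$.
If $x$ ended in $\beta(T(x))$, then by~\eqref{eq:visible} we could continue it inside $\beta(T(x))$ to an $i$-visible path.
But this continuation avoids $T(x)$, so it adds no letter to $\red_i(x)$.

Let $|Y|\le k$, and put $Y'=Y\cup W_i\cup(A_{i+1}\cap H)$.
By~\eqref{eq:visible}, there is an $i$-visible path from $s_0$ that eventually stays in $\beta(W_i)$.
Cut it off after a letter of that final part which survives $\red_i$, and continue inside $\beta(W_i)$ to $\beta(Y')$.
Call the resulting path $x$.
It satisfies $s(x)\in\beta(W_i)$, and so does each continuation inside $\beta(Y')$.

Since $|Y'\cup T(x)|\le4k$, we can continue $x$ inside $\beta(Y')$ to a state of $\beta(Y'\cup T(x))\subseteq\beta(T(x))$.
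By~\eqref{eq:outside}, the image under $\red_i$ gains a letter on the way.
Repeating this for ever gives an $i$-visible path whose tail lies in $\beta(Y')\subseteq\beta(Y)$.
This tail avoids $A_{i+1}$, so it is also $(i+1)$-visible.
\end{proof}

\subsection{The Cost Bounds}
\label{sec:cost}

Let $p$ be a positive lower bound on the probabilities of the edges of $\Gamma$.
We say that a program \emph{neglects} $H$ in each of the following two cases.
\begin{enumerate}
\item[(N1)] $H=\{v\}$ for a state $v\in V-\{s_0\}$ that is never a pivot.
\item[(N2)] For some $k\ge1$, $H$ is a strongly connected subgraph of $\Gamma$ with a haven of order greater than $12k$, and fewer than $k^2$ extensions have a pivot in $H$ and width at least $k$.
\end{enumerate}
For a row $\rho=(u,L,D)$, its \emph{residue} in $H$ and its expected number of \emph{visits} to $H$ are
\[
\res(\rho)=\P\bigl((L\cup D)\cap S^*H\bigr),\qquad
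\vis(\rho)=\sum_{x\in L\cup D}\P(x)\cdot|\{j\ge1\colon x_j\in H\}| .
\]
Theorem~\ref{thm:residue} below bounds $\vis$ in terms of $\res$ whenever $H$ is neglected.

\begin{proof}[Proof of Thms.~\ref{thm:exact} and~\ref{thm:cex}]
Suppose first that a program of cost $c$ neglects nothing.
By (N1), we have $c\ge n-1\ge n/2$.
Let $k\ge16$ be a power of two, and let $e_k$ be the number of extensions of width at least $k/24$.
Apply (N2) with the parameter $\lfloor k/12\rfloor\ge k/24$ to each of the $\nu_k$ disjoint subgraphs.
This gives $e_k\ge\nu_kk^2/576$.
An extension of width $b$ contributes at most $48b$ to $\sum_kke_k$.
Hence
\[
\sum\nolimits_{k\ge16}k^3\nu_k\le576\cdot48\,c,
\qquad
n+\sum\nolimits_{k\le8}k^3\nu_k\le86n\le172\,c,
\]
and so $\Phi(\Gamma)\le2^{15}c$.

A program of cost less than $2^{-15}\Phi(\Gamma)$ therefore neglects some $H$.
Let $\rho=(s_0,L,D)$ be one of its rows.
By Thm.~\ref{thm:residue}, $\vis(\rho)\le\Lambda^N\res(\rho)$ with $\Lambda=2p^{-(N+1)^3n}$.

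Suppose that $\rho$ keeps all paths from $s_0$ to $g$.
Every path from $s_0$ to $H$ is a proper prefix of one of these, so $\res(\rho)=0$.
Also, one of them visits $H$ after at least one transition, so $\vis(\rho)>0$.
This contradiction proves Thm.~\ref{thm:exact}.

For Thm.~\ref{thm:cex}, run $M$ from $s_0$ until the path so far lies in $L\cup D$, and let $\tau$ be the number of steps taken.
Each step leads to $g$ with probability at most $\delta$.
So the paths to $g$ in $L$ have probability at most $\delta\,\mathbb{E}[\tau]$.
From every state of $V$, some path of length between $1$ and $n$ leads to $H$.
The expected time until the run next enters $H\cup\{g,f\}$ is thus at most $np^{-n}$.
Cut the run at its visits to $H$.
The expected number of pieces that start before time $\tau$ is at most $\vis(\rho)+1$, and whether a piece does so is determined when it starts.
The strong Markov property gives
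\[
\mathbb{E}[\tau]\le np^{-n}(\vis(\rho)+1)\le(2/p)^n\Lambda^{N+1}.
\]
Finally, $\Phi(\Gamma)\le3n^3$ implies $N+1\le n^3$, so $\Lambda^{N+1}\le(2/p)^{n^{13}}$.
\end{proof}

\begin{theorem}[Residue Lemma]
\label{thm:residue}
If a program with $N$ steps neglects $H$, then every row $\rho$ with start $s_0$ satisfies $\vis(\rho)\le\Lambda^N\res(\rho)$, where $\Lambda=2p^{-(N+1)^3n}$.
\end{theorem}
\begin{proof}
In case (N1), rows that do not start in $v$ are built only from such rows.
By induction, $v$ occurs in their paths only as the last letter.
So $\vis(\rho)=\res(\rho)$.

In case (N2), put $\theta=p^{(N+1)^3n}$.
We show that $\vis(\rho)\le\Lambda^i\res(\rho)$ for every row $\rho$ of index $i$, whatever its start.
Initial rows have $\vis=\res$, and pruning changes neither quantity.
For the other steps, let $\pi$ be the base of $\rho$ and let $a=\P(K)$.

For an extension with pivot $v$ and pivot row $\sigma$, we have
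\[
\vis(\rho)=\vis(\pi)+a\,\vis(\sigma)\le\Lambda^{i-1}\bigl(\res(\pi)+a\,\res(\sigma)\bigr).
\]
If $v\notin H$, the bracket equals $\res(\rho)$.
If $v\in H$, it equals $\res(\rho)+a$.
In that case, Thm.~\ref{thm:escape} below gives $\res(\sigma)\ge\theta$, and hence $\res(\rho)\ge a\theta$.
The bracket is then at most $(1+1/\theta)\res(\rho)\le\Lambda\,\res(\rho)$.

For a closure at $u$, summing over the number of loops gives $\vis(\rho)=\vis(\pi)/(1-a)$.
If $u\notin H$, then also $\res(\rho)=\res(\pi)/(1-a)$.
If $u\in H$, then $\res(\rho)=(\res(\pi)-a)/(1-a)$.
The path that Thm.~\ref{thm:escape} provides for $\pi$ is not in $K$, so $\res(\pi)-a\ge\theta\ge\theta\,\res(\pi)$.
In both cases the claim follows.
\end{proof}

\begin{theorem}[Escape Lemma]
\label{thm:escape}
Let a program with $N$ steps and a subgraph $H$ satisfy (N2).
Then every row with a start $u\in H$, including the initial row, has a path of length at most $(N+1)^3n$ that is either dropped and ends in $H$, or kept and ends in $H-\{u\}$.
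\end{theorem}

\subsection{The Rank Argument}
\label{sec:escape}

We now prove Thm.~\ref{thm:escape}.
Fix the program, $H$, $k$ and the haven $\beta$.
Put $\ell_j=(N+1)^jn$, so that $(i+1)\ell_j\le\ell_{j+1}$ for every index $i$.
For a row $\rho$ with index $i$ and start $u$, define subsets $E(\rho)\subseteq B(\rho)\subseteq C(\rho)$ of $H$ as follows.
\begin{itemize}
\item $E(\rho)$ consists of the states of $H-\{u\}$ in which a kept path of length at most $\ell_0$ ends.
\item $B(\rho)$ consists of the states of $H$ in which a kept path of length at most $(i+1)\ell_0$ ends, together with $u$ if $u\in H$.
\item $C(\rho)$ is defined like $B(\rho)$, with the length bound $(i+1)\ell_1$.
\end{itemize}
The row is \emph{tight} if no dropped path of length at most $(i+1)\ell_2$ ends in $H$.
The \emph{parents} of a non-initial row are its base and, for an extension in which $K$ contains a path of length at most $\ell_0$, also its pivot row.
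Initial rows have no parents.

On a first reading, one may ignore lengths and pruning.
Then $B(\rho)=C(\rho)$ is the set of states of $H$ that the row mentions, and an extension takes the union of two such sets and removes at most the pivot.
The first lemma says what remains of this in general.

\begin{lemma}
\label{lem:parents}
Let $\pi$ be a parent of a tight row $\rho$.
Then $\pi$ is tight, and the following hold.
\begin{enumerate}
\item[(a)] If $B(\pi)\not\subseteq B(\rho)$, then $\rho$ arises by an extension with pivot $v$ and a tight pivot row $\sigma$, where $B(\pi)-B(\rho)=\{v\}$ and $E(\sigma)\subseteq B(\rho)$.
\item[(b)] If $C(\pi)\not\subseteq C(\rho)$, then $\rho$ arises by an extension with pivot $v$ and a tight pivot row $\sigma$, where $C(\pi)-C(\rho)=\{v\}$ and $B(\sigma)\subseteq C(\rho)\cup\{v\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ have index $i$.
Dropped paths stay dropped, so the base is tight.
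A closure removes only kept paths that end in the start.
A pruning step removes no path that contributes to the sets $B$ and $C$ of the base, because $\rho$ is tight.
These two steps therefore preserve both sets.

Consider an extension, and let $d$ be the least length of a path in $K$.
Prefixing the paths of $\sigma$ with such a shortest path shows the following.
\begin{itemize}
\item If $d\le i\ell_1$, then $\sigma$ is tight, as $d+i\ell_2\le(i+1)\ell_2$.
Also $B(\sigma)\subseteq C(\rho)\cup\{v\}$, as $d+i\ell_0\le(i+1)\ell_1$.
\item If $d\le i\ell_0$, then moreover $E(\sigma)\subseteq B(\rho)$.
\item If $d\le\ell_0$, then moreover $B(\sigma)\subseteq B(\rho)\cup\{v\}$ and $C(\sigma)\subseteq C(\rho)\cup\{v\}$.
\end{itemize}
This proves the lemma when $\pi$ is a parent as the pivot row.
The base loses only paths that end in $v$ and have length at least $d$.
So $v$ is the only state that can disappear from its sets, and it can do so from $B$ only if $d\le i\ell_0$, and from $C$ only if $d\le i\ell_1$.
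\end{proof}

The \emph{rank} $\rk(\rho)$ is the least size of a set that blocks $B(\rho)$, or $\infty$ if there is none.
If $\rho$ is tight and $\rk(\rho)\le3k$, then Lemma~\ref{lem:parents}(a) gives
\begin{equation}
\label{eq:drop}
\rk(\pi)\le\rk(\rho)+1\quad\text{for every parent $\pi$ of $\rho$.}
\end{equation}
For $2k\le z\le3k$, a \emph{$z$-descent} is a tight row of rank $z$ that has a parent of rank $z+1$.

Next we describe rows that stop before they reach the well-connected part of $H$.
Let $U\subseteq H$.
A row is \emph{$U$-guarded} if there is a set $Y\subseteq H$ with $|Y|\le4k$, its \emph{guard}, such that every simple path in $H-U$ from the start of the row to $\beta(Y)$ has a prefix that the row keeps.
A row that starts in $U$ or outside $H$ is trivially $U$-guarded.

\begin{lemma}
\label{lem:block}
Let $\sigma$ be a $U$-guarded row with start $v\in H$.
If a set $Z\supseteq U$ with $|Z|\le4k$ blocks $E(\sigma)$, then $Z$ blocks $\{v\}$.
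\end{lemma}
\begin{proof}
Let $Y$ be the guard.
If $H-Z$ has a path from $v$ to $\beta(Z)$, then it has a simple path from $v$ to $\beta(Z\cup Y)$, which lies in both $\beta(Z)$ and $\beta(Y)$.
Some prefix of this path is kept, and it ends in $E(\sigma)$.
The rest of the path shows that $Z$ does not block $E(\sigma)$.
\end{proof}

\begin{lemma}
\label{lem:guard}
Let $|U|\le k$, and let $\rho$ be a tight row of rank at most $3k$.
If all parents of $\rho$ are $U$-guarded, then so is $\rho$.
\end{lemma}
\begin{proof}
Choose $Y\supseteq U$ with $|Y|\le4k$ that blocks $B(\rho)$.
We show that $Y$ is a guard.
Let $x$ be a simple path in $H-U$ from the start $u$ to $\beta(Y)$.
We may assume that only its last state lies in $\beta(Y)$.
Let $Y^*$ be the union of $Y$ and the guards of the parents, so $|Y^*|\le12k$.
Continue $x$ inside $\beta(Y)$ to a simple path $x^*$ that ends in $\beta(Y^*)$.

We claim that $\rho$ keeps a prefix of $x^*$.
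As $u\in B(\rho)$, we have $u\notin\beta(Y)$, so $x^*$ has a first transition.
This settles the claim for initial rows.
Otherwise the base is $U$-guarded and keeps a prefix $y$ of $x^*$.
If $y\notin K$, then $\rho$ keeps $y$.

Suppose that $y\in K$.
The step is not a closure, because $y$ is simple.
It is not a pruning step, because $\rho$ is tight.
So it is an extension, and its pivot row $\sigma$ is a parent, because $y$ has length at most $\ell_0$.
The rest of $x^*$ is a simple path in $H-U$ from the pivot to $\beta(Y^*)$.
Hence $\sigma$ keeps a prefix $y'$ of it, and $\rho$ keeps $y\star y'$.
This proves the claim.

The kept prefix of $x^*$ ends in $B(\rho)$, and thus outside $\beta(Y)$.
It is therefore a prefix of $x$.
\end{proof}

The next lemma is the core of the argument.
If descents at some level occur at only few start states, then a row that is not guarded cannot fall far below that level.

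\begin{lemma}
\label{lem:dichotomy}
Let $2k\le z\le3k$, and suppose that fewer than $k$ rows of index at most $i$ are $z$-descents.
Then every tight row $\rho$ of index at most $i$ is $\varnothing$-guarded or satisfies $|C(\rho)|>k$.
\end{lemma}
\begin{proof}
All rows in this proof are tight and have index at most $i$.
Let $U$ be the set of states of $H$ in which a $z$-descent starts, so $|U|<k$.

First, every row $\rho$ of rank at most $z$ is $U$-guarded.
For a $z$-descent, this is trivial.
For any other such row, \eqref{eq:drop} shows that its parents have rank at most $z$.
The claim then follows by induction on the index and Lemma~\ref{lem:guard}.

Call a row $\rho$ \emph{spread} if no set $Z\supseteq U$ with $|Z|<z$ blocks $C(\rho)$.
A spread row has $|C(\rho)\cup U|\ge z$, and hence $|C(\rho)|>k$.
We prove by induction on the index that every row is $\varnothing$-guarded or spread.

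If $\rk(\rho)>z$, then $\rho$ is spread, since $B(\rho)\subseteq C(\rho)$.
If $\rk(\rho)\le z$ and all parents are $\varnothing$-guarded, then Lemma~\ref{lem:guard} applies.
Otherwise $\rho$ has a spread parent $\pi$.
We are done if $C(\pi)\subseteq C(\rho)$, so let $v$ and $\sigma$ be as in Lemma~\ref{lem:parents}(b).
Suppose that some $Z\supseteq U$ with $|Z|<z$ blocks $C(\rho)$.
Then $Z\cup\{v\}$ blocks $B(\sigma)$, so $\rk(\sigma)\le z$.
By the first part, $\sigma$ is $U$-guarded.
Moreover, $Z$ blocks $E(\sigma)\subseteq B(\sigma)-\{v\}\subseteq C(\rho)$.
By Lemma~\ref{lem:block}, $Z$ blocks $\{v\}$.
It thus blocks $C(\pi)\subseteq C(\rho)\cup\{v\}$, which is a contradiction.
So $\rho$ is spread.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:escape}]
Call an extension \emph{heavy} if it has a pivot in $H$ and width at least $k$.
We show by induction on the index that every descent arises by a heavy extension.

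Assume this for all rows of index at most $i$.
By (N2), fewer than $k^2$ of them are descents.
So one of the $k+1$ levels $z$ has fewer than $k$ descents, and the conclusion of Lemma~\ref{lem:dichotomy} holds up to index $i$.

Suppose that $\rho_{i+1}$ is a descent, and let $\pi$ be a parent of larger rank.
Let $Z$ be a smallest set that blocks $B(\rho_{i+1})$, so $|Z|\le3k$.
It does not block $B(\pi)$.
Hence Lemma~\ref{lem:parents}(a) applies with a pivot $v\in H$ and a tight pivot row $\sigma$, and $Z$ blocks $E(\sigma)$ but not $\{v\}$.
By Lemma~\ref{lem:block}, $\sigma$ is not $\varnothing$-guarded.
Therefore $|C(\sigma)|>k$, and $\sigma$ has width at least $k$.
This completes the induction.

It follows that the conclusion of Lemma~\ref{lem:dichotomy} holds for all tight rows.
Let $\rho$ start in $u\in H$.
If $\rho$ is not tight, it has the required dropped path.
If it is $\varnothing$-guarded, then Lemma~\ref{lem:block} with $Z=\varnothing$ shows that $E(\rho)\ne\varnothing$.
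Otherwise $|C(\rho)|\ge2$.
In the last two cases, a kept path of length at most $\ell_2$ ends in $H-\{u\}$.
\end{proof}

\subsection{Constructing the Elimination Order}
\label{sec:order}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Suppose that, for every induced subgraph $F$, we can obtain a tree decomposition with bags of size at most $\alpha\,(\tw(F)+1)$.
We construct an order of cost $O(\alpha^3\nabla^2\Phi(\Gamma))$ with polynomially many such calls and polynomial additional time.
The theorem follows by taking $\alpha=1$ or by using Thm.~\ref{thm:known}(c).
If $\nabla$ is not known, we try the values $1,\ldots,n$ and keep the cheapest order.

Put $\lambda=16\alpha\nabla$.
For the powers of two $k$, we construct sets $X_1\supseteq X_2\supseteq X_4\supseteq\cdots$ such that every component $Q$ of $\Gamma-X_k$ satisfies
\begin{equation}
\label{eq:tame}
|\partial Q|\le\lambda k,\text{ and we have a tree decomposition of $Q$ with bags of size $\le\alpha k$.}
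\end{equation}
For $k\ge n$, take $X_k=\varnothing$.

\smallskip\noindent\emph{From $X_{2k}$ to $X_k$.}
Let $Q$ be a component of $\Gamma-X_{2k}$.
Root its tree decomposition and process the nodes bottom-up.
At a node $t$, let $V_t$ be the union of the bags at and below $t$.
Consider the components of the subgraph induced by the states of $V_t$ that have not yet been \emph{retired}.
Such a component $F$ is \emph{bad} if
\begin{enumerate}
\item[(1)] $|X_{2k}\cap\partial F|>\lambda k/2$, or
\item[(2)] the tree decomposition obtained for $F$ has a bag of size greater than $\alpha k$.
\end{enumerate}
If there is a bad component, then \emph{record} one, \emph{mark} $t$, and retire all of $V_t$.

Afterwards, also mark the lowest common ancestors of marked nodes.
This at most doubles the number of marked nodes.
Each connected set of unmarked nodes is now adjacent to at most two marked nodes.
If there are two, they are a node $t$ and its nearest marked ancestor $t^+$.
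Let $R_Q$ be the union of the marked bags, and let $X_k$ be the union of $X_{2k}$ and all sets $R_Q$.

To check~\eqref{eq:tame}, let $Q'$ be a component of $Q-R_Q$.
The nodes whose bags meet $Q'$ form a subtree without marked nodes.
Let $t$ be its top node.
If a state of $Q'$ is retired at a node $t'$, then this subtree has a node below $t'$ and avoids $t'$.
So it lies entirely below $t'$, and $t$ is processed first.
At $t$, the set $Q'$ thus lies in one of the components considered.
That component is not bad, because $t$ is unmarked.
Restricting its tree decomposition gives one for $Q'$.
The neighbours of $Q'$ in $R_Q$ lie in at most two marked bags, so $|\partial Q'|\le\lambda k/2+4\alpha k\le\lambda k$.

\smallskip\noindent\emph{The size of $X_k$.}
The recorded sets are connected, pairwise disjoint, and disjoint from $X_{2k}$.
Those of kind (2) have treewidth at least $k$.
By Thm.~\ref{thm:known}(a), there are at most $\nu_k$ of them.
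If there are $m$ of kind (1), then $m\lambda k/2\le\nabla(|X_{2k}|+m)$ by Def.~\ref{def:density}.
Since $\lambda k/2-\nabla\ge4\alpha\nabla k$, we get $m\le|X_{2k}|/(4\alpha k)$.
At most $2(m+\nu_k)$ bags of size at most $2\alpha k$ are marked, so
\[
|X_k|\le2\,|X_{2k}|+4\alpha k\,\nu_k .
\]
Hence $k^2|X_k|\le\frac12(2k)^2|X_{2k}|+4\alpha k^3\nu_k$.
Summing over $k$ gives
\begin{equation}
\label{eq:sum}
\sum\nolimits_kk^2|X_k|\le8\alpha\,\Phi(\Gamma).
\end{equation}

\smallskip\noindent\emph{The order.}
We eliminate $V-X_1$, then $X_1-X_2$, then $X_2-X_4$, and so on.
Eliminating a state turns its remaining neighbours into a clique.
Recall that a graph with a tree decomposition with bags of size at most $b$ can be eliminated, from the leaves to the root, so that each state has fewer than $b$ remaining neighbours.
By~\eqref{eq:tame}, we can thus eliminate $V-X_1$ so that each state has at most $\alpha+\lambda$ remaining neighbours.

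Now consider $R_Q\subseteq X_k-X_{2k}$ after $Q-R_Q$ has been eliminated.
Each original or new edge inside $R_Q$ lies in the union of the bags of some marked node $t$ and of $t^+$, where $t^+=t$ for the topmost marked node.
These unions form a tree decomposition of the current graph on $R_Q$, with bags of size at most $4\alpha k$.
All other remaining neighbours lie in $\partial Q$.
So we can eliminate $R_Q$ such that each state has at most $4\alpha k+2\lambda k\le3\lambda k$ remaining neighbours.

Moving $s_0$ to the end of the order gives each state at most one more remaining neighbour.
Eliminating a state with $d$ remaining neighbours takes at most one closure and $d$ extensions of width at most $d+2$.
By~\eqref{eq:sum}, the total cost is
$O\bigl(\lambda^2(n+\sum_kk^2|X_k|)\bigr)=O(\alpha^3\nabla^2\Phi(\Gamma))$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The freedom to choose an abstraction sequence is limited by the connectivity of the model.
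Large directed treewidth forces large abstraction sets or dense intermediate models, and it forces cubic cost on every abstraction program that solves the model.
On symmetric graphs of bounded density, the optimal cost is $\Theta(\Phi)$, and state elimination attains it.
Outside that class, path abstraction can be polynomially cheaper than every elimination order, even when all degrees are bounded.

Two questions remain open.
We have not determined the optimal cost for every directed graph.
We also do not know whether a near-cubic bound holds for arbitrary unambiguous regular expressions with sharing, which need not be organised in rows.

\begin{thebibliography}{99}

\bibitem{AJWKB10}
\'Abrah\'am, E., Jansen, N., Wimmer, R., Katoen, J.P., Becker, B.:
DTMC model checking by SCC reduction. In: QEST (2010)

\bibitem{AKR93}
Agrawal, A., Klein, P., Ravi, R.:
Cutting down on fill using nested dissection: provably good elimination orderings.
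In: Graph Theory and Sparse Matrix Computation. Springer (1993)

\bibitem{ACGMP20}
Asadi, A., Chatterjee, K., Goharshady, A.K., Mohammadi, K., Pavlogiannis, A.:
Faster algorithms for quantitative analysis of MCs and MDPs with small treewidth. In: ATVA (2020)

\bibitem{Daw04}
Daws, C.: Symbolic and parametric model checking of discrete-time Markov chains. In: ICTAC (2004)

\bibitem{EZ76}
Ehrenfeucht, A., Zeiger, P.: Complexity measures for regular expressions.
J. Comput. Syst. Sci. \textbf{12} (1976)

\bibitem{FHL08}
Feige, U., Hajiaghayi, M., Lee, J.R.:
Improved approximation algorithms for minimum weight vertex separators. SIAM J. Comput. \textbf{38} (2008)

\bibitem{FLMS12}
Fomin, F.V., Lokshtanov, D., Misra, N., Saurabh, S.:
Planar $\mathcal{F}$-deletion: approximation, kernelization and optimal FPT algorithms. In: FOCS (2012)

\bibitem{Geo73}
George, A.: Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. \textbf{10} (1973)

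\bibitem{Geo74}
George, A.: On block elimination for sparse linear systems. SIAM J. Numer. Anal. \textbf{11} (1974)

\bibitem{GH08}
Gruber, H., Holzer, M.: Finite automata, digraph connectivity, and regular expression size. In: ICALP (2008)

\bibitem{HM25}
Hartmanns, A., Modderman, R.:
DTMC model checking by path abstraction revisited (extended version). arXiv:2509.02393 (2025)

\bibitem{HM26a}
Hartmanns, A., Modderman, R.: Path abstraction for Markov reward models. arXiv:2608.25139 (2026)

\bibitem{HM26b}
Hartmanns, A., Modderman, R.:
Path abstraction for Markov reward models: an Isabelle formalisation in a free monoid view. arXiv:2611.22523 (2026)

\bibitem{HMR73}
Hoffman, A.J., Martin, M.S., Rose, D.J.:
Complexity bounds for regular finite difference and finite element grids. SIAM J. Numer. Anal. \textbf{10} (1973)

\bibitem{JRST01}
Johnson, T., Robertson, N., Seymour, P.D., Thomas, R.: Directed tree-width.
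J. Comb. Theory B \textbf{82} (2001)

\bibitem{KLP16}
Kim, E.J., Langer, A., Paul, C., Reidl, F., Rossmanith, P., Sau, I., Sikdar, S.:
Linear kernels and single-exponential algorithms via protrusion decompositions. ACM Trans. Algorithms \textbf{12} (2016)

\bibitem{KK65}
Klyuyev, V.V., Kokovkin-Shcherbak, N.I.:
Minimization of the number of arithmetic operations in the solution of linear algebraic systems of equations.
USSR Comput. Math. Math. Phys. \textbf{5} (1965)

\bibitem{LRT79}
Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. \textbf{16} (1979)

\bibitem{Mad67}
Mader, W.: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann. \textbf{174} (1967)

\bibitem{Nau04}
Naumann, U.: Optimal accumulation of Jacobian matrices by elimination methods on the dual computational graph.
Math. Program. \textbf{99} (2004)

\bibitem{ST93}
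Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width.
J. Comb. Theory B \textbf{58} (1993)

\bibitem{Wie86}
Wiedemann, D.H.: Solving sparse linear equations over finite fields. IEEE Trans. Inf. Theory \textbf{32} (1986)

\end{thebibliography}

\appendix
\section{Calculation of the Costs in the Example}
\label{app:gap}

\begin{proof}[Proof of Thm.~\ref{thm:gap}]
\emph{The program.}
In $\Gamma'_t$, first eliminate $a_{k-1},\ldots,a_1$ and then $b_1,\ldots,b_k$ in each hub.
Each of these states has at most two predecessors and two successors in $V$ at its turn.
This costs $O(k^2)$ in total and leaves the graph $\Gamma_t$.

In $\Gamma_t$, we abstract over each grid as follows.
Take a nested dissection order of the grid, for which the original and the new edges inside the grid number $O(k\log k)$~\cite{Geo73}.
Process the grid states in this order as in state elimination, but extend only the rows of later states of the same grid.
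Then go through the states in reverse order, and extend each row by the finished rows of the later grid states in which its paths end.
Each pass takes $O(k\log k)$ steps, and all rows involved have width at most $2k+2$.
All grids together cost $O(k^3\log k)$.

The paths in the rows of grid states now end only in hubs, $g$ or $f$.
Extend the row of each hub once for each grid.
These are $k^2$ extensions of width at most $k+2$.
Finally, eliminate the $k$ hubs, ignoring the rows of the grid states, at cost $O(k^3)$.
The total is $O(k^3\log k)=O(n^{3/2}\log n)$.

\smallskip\noindent\emph{Elimination orders.}
Fix any order.
When a state $v$ is eliminated, its successors are the other remaining states that it reaches through eliminated states, and likewise for its predecessors.
The cost of eliminating $v$ is at least the product of their numbers.

Consider one of the first $\lfloor k/2\rfloor$ grids to be eliminated completely, say the $j$-th grid.
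Until it is gone, at least $k/2$ other grids have a remaining state.
Take the first moment at which the eliminated states of this grid have a component $F$ with $|F|\ge k/8$.
At most four components have just merged, so $|F|\le k/2+1\le3k/4$.

The set $F$ has at least $t/4$ neighbours in the grid.
Indeed, each horizontal or vertical line of the grid that meets $F$ without lying in $F$ contains a neighbour.
If $F$ contains a whole line, then all $t$ lines of the other direction meet $F$, and at most $3t/4$ of them lie in $F$.
If $F$ contains no whole line, we use that it meets at least $\sqrt{k/8}\ge t/4$ lines of one direction.

Each neighbour $v$ of $F$ is eliminated after $F$.
At that time, $v$ reaches every position $h\in F$ through eliminated states.
From there, follow the edge to hub $h$ and, in $\Gamma'_t$, continue along $a_j\ldots a_kb_1\ldots b_k$.
If each of these walks meets a remaining hub state, then $v$ has at least $k/8$ successors.
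Otherwise one of the walks consists of eliminated states.
Then $v$ has a successor in every other grid that has a remaining state, and so it has at least $k/2$ successors.

The same argument with reversed edges, along $b_j\ldots b_1a_k\ldots a_1$, shows that $v$ has at least $k/8$ predecessors.
The order therefore costs at least
$\lfloor k/2\rfloor\cdot(t/4)\cdot(k/8)^2=\Omega(k^{7/2})=\Omega(n^{7/4})$.
\end{proof}

\end{document}
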